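\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ud}{\,\mathrm{d}}

\begin{document}
\title[Existence of splines on the group of diffeomorphisms]{A direct proof of
the existence of splines on the group of diffeomorphisms with a right-invariant
metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note gives a short proof of a theorem of Vialard: the acceleration
associated with the right-invariant $H^s$ metric on the group of diffeomorphisms
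has a minimizer when it is measured in $H^{s'}$, $s'\geq s+1$. The proof is one
a priori estimate followed by the direct method, and no evolution equation has
to be solved. It applies to every $s'>s$, a case that Vialard left open.
\end{abstract}
\maketitle

\section{Introduction}

Cubic splines on a Riemannian manifold are curves that minimize the integral of
the squared covariant acceleration
\[
\frac{D}{Dt}\dot x=\ddot x+\Gamma(x)(\dot x,\dot x),
\]
with positions and velocities prescribed at both ends \cite{NHP89}. They exist on
every complete manifold of finite dimension \cite{GGP02}. The interpolation of
time series of shapes and medical images has led to the same problem for groups
of diffeomorphisms \cite{TrV12,GHM12,SVN15}, where existence is more delicate
because the quadratic term need not pass to weak limits. Tahraoui and Vialard
\cite{TaV19} computed the resulting relaxation for the $H^2$ metric on an
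interval. Heeren, Rumpf and Wirth \cite{HRW19} obtained regularized splines on
Hilbert manifolds whose Christoffel symbols are weakly continuous. For the
right-invariant $H^s$ metric, Vialard \cite{Via18} recovered existence by
measuring the acceleration in $H^{s'}$ with $s'\geq s+1$, and asked whether
$s'>s$ is enough.

His proof, the only one we know of, treats the acceleration as a control. The
forced geodesic equation is solved globally in Lagrangian variables, using the
metric completeness of the group. It is then solved again for the momentum, by a
fixed point and an approximation argument. The passage to the limit uses the
Aubin--Lions--Simon theorem and the continuity of the flow map at top regularity
\cite{BV17}. We dispense with all of these steps and prove the following.

\begin{theorem}[Main result]\label{ThmMain}
Let $\Omega$ be the flat torus $\T^d$ or a bounded domain of $\R^d$, and let
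$s'>s>d/2+1$ be real numbers. Let $\frac{D}{Dt}$ be the covariant derivative of
the right-invariant $H^s$ metric on the diffeomorphisms of $\T^d$, respectively
$\R^d$. For any first-order boundary data, the functional
\begin{equation}\label{EqJ}
\cJ(\varphi)=\int_0^1\Big\|\Big(\frac{D}{Dt}\dot\varphi\Big)\circ\varphi^{-1}
\Big\|_{H^{s'}}^2\ud t
\end{equation}
attains its minimum on the space $\Omega_{0,1}(\cG^{s'})$ of $H^2$ paths with
these data in the group $\cG^{s'}=\cG_{H^{s'}(\Omega,\R^d)}$.
\end{theorem}

The idea is that $\Gamma(\Id)$ is a bounded bilinear map on $H^s$ which commutes
with translations. This alone implies
$\|\Gamma(\Id)(u,u)\|_{H^{s'}}\leq C\|u\|_{H^s}\|u\|_{H^{s'}}$. The kinetic
energy controls the first factor, so Gronwall's lemma bounds minimizing sequences
in $H^2([0,1],H^{s'})$. They are therefore precompact in $C^1([0,1],H^s)$, where
the quadratic term is continuous.

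The tools have precedents. Deducing spatial regularity from invariance goes back
to Ebin and Marsden \cite{EM70}; see also \cite{Bru17}. The truncation in
Lemma~\ref{LemTame} is the usual argument for products in approximation spaces
\cite{AL06,GK10}. Lemma~\ref{LemComp} is essentially \cite[Lemma~3.5]{BV17}, and
we repeat its short proof. The kinetic energy estimate also appears in
\cite{Via18}, and \eqref{EqGrad} is the velocity gradient equation of fluid
mechanics.

In \cite{Via18} the theorem is announced for bounded domains and proved on the
torus, and the connection is defined only over $\R^d$ and closed manifolds. That
is the connection used in Theorem~\ref{ThmMain}. On a domain one may also
consider the connection induced on the subgroup. This variant is treated in
Theorem~\ref{ThmInduced}, under the conditions stated there.

\section{Background on right-invariant Sobolev metrics}

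\textbf{The groups.}
Let $M$ be $\T^d=\R^d/\Z^d$ or $\R^d$. For vector or matrix valued functions on
$M$ we write $\|f\|_p=\|(1-\Delta)^{p/2}f\|_{L^2}$ for the $H^p$ norm and
$\langle\cdot,\cdot\rangle_p$ for the inner product. For $p>d/2+1$, the space
$H^{p-1}$ is an algebra of bounded continuous functions, and
\[
\cD^p=\{\varphi\in\Id+H^p:\ \det D\varphi>0\}
\]
is open in $\Id+H^p$. It is a topological group of $C^1$ diffeomorphisms, and
\begin{equation}\label{EqCont}
H^m\times\cD^p\to H^m,\quad (f,\varphi)\mapsto f\circ\varphi,
\quad\text{is continuous for }0\leq m\leq p.
\end{equation}
For these standard facts see \cite{IKT13}, whose Appendix~B covers real
exponents, and \cite{BV17}. On the torus the elements of $\cD^p$ are lifts of
diffeomorphisms. Paths are lifted from a fixed lift of their initial point, and
their final point is prescribed modulo $\Z^d$.

If $\Omega=M=\T^d$, put $V^p=H^p$. If $\Omega$ is a bounded domain of $M=\R^d$,
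let $V^p$ be the closure of $C_c^\infty(\Omega,\R^d)$ in $H^p$. In both cases
$V^{s'}$ is compactly embedded in $V^s$ for $s'>s$, by Rellich's theorem. Let
$\cG^p$ be the component of the identity in $\cD^p\cap(\Id+V^p)$. Its elements
preserve $\Omega$, so that composition with them, or with their inverses,
preserves $V^p$. It follows from \cite[Section~8]{BV17} that $\cG^p$ is the group
of flows of fields in $L^2([0,1],V^p)$, which is how it is introduced in
\cite{Via18}; we shall not use this description. Given
$\varphi_0,\varphi_1\in\cG^{s'}$ and $v_0,v_1\in V^{s'}$, the path space is
\[
\Omega_{0,1}(\cG^{s'})=\{\varphi\in H^2([0,1],\cG^{s'}):\
\varphi(i)=\varphi_i,\ \dot\varphi(i)=v_i\text{ for }i=0,1\}.
\]

\textbf{The acceleration.}
For $s>d/2+1$, the formula
$\langle X\circ\varphi^{-1},Y\circ\varphi^{-1}\rangle_s$ defines a smooth strong
Riemannian metric on $\cD^s$; see \cite{EM70} for integer $s$ and
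\cite{BEK15,BBC20} for real $s$. As in \cite{Via18}, this is what gives a meaning
to $\frac{D}{Dt}$. In particular, the Christoffel symbol $\Gamma(\varphi)$ in the
chart $\Id+H^s$ is a bounded bilinear map $H^s\times H^s\to H^s$. We put
$Q(u)=\Gamma(\Id)(u,u)$.

The maps $\varphi\mapsto\varphi\circ\psi$ and
$\varphi\mapsto\varphi(\cdot+h)-h$ are isometries and are affine in this chart,
so they preserve $\Gamma$. The first family gives
$\Gamma(\varphi)(u\circ\varphi,u\circ\varphi)=Q(u)\circ\varphi$. The second shows
that \emph{$\Gamma(\Id)$ commutes with translations}. Along a path $\varphi$ we
shall always write
\begin{equation}\label{EqAlpha}
u=\dot\varphi\circ\varphi^{-1},\qquad
w=\ddot\varphi\circ\varphi^{-1},\qquad
\alpha=\Big(\frac{D}{Dt}\dot\varphi\Big)\circ\varphi^{-1}=w+Q(u).
\end{equation}

\section{The main result}

We prove Theorem~\ref{ThmMain} in the following form.

\begin{theorem}\label{ThmPrecise}
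Let $s'>s>d/2+1$. Then $\Omega_{0,1}(\cG^{s'})$ is not empty, $\cJ$ is finite on
it, and every minimizing sequence has a subsequence that converges in
$C^1([0,1],H^s)$ to a minimizer in $\Omega_{0,1}(\cG^{s'})$.
\end{theorem}

We start with two elementary lemmas, from which the a priori estimate follows.

\begin{lemma}\label{LemTame}
Let $B\colon H^s\times H^s\to H^\sigma$ be a bounded bilinear map that commutes
with translations. For every $\delta>0$,
\[
\|B(u,u)\|_{\sigma+\delta}\leq C\|u\|_s\|u\|_{s+\delta}.
\]
\end{lemma}

\begin{proof}
Let $T_R$ be the Fourier projection on $\{|\xi|>R\}$ and let $v=u-T_Ru$. Since
$B$ commutes with translations, it obeys the Leibniz rule, so that
$\|\partial_e^kB(v,v)\|_\sigma\leq(2R)^k\|B\|\,\|v\|_s^2$ for all $k$ and all
unit vectors $e$. Letting $k\to\infty$ gives $T_{2R}B(v,v)=0$. Hence
\[
\|T_{2R}B(u,u)\|_\sigma\leq\|B(u,u)-B(v,v)\|_\sigma
\leq2\|B\|\,\|u\|_s\|T_Ru\|_s .
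\]
Square this inequality and integrate it against $2\delta R^{2\delta-1}\ud R$ on
$(0,\infty)$. By Fubini's theorem, the result is
\[
\|(-\Delta)^{\delta/2}B(u,u)\|_\sigma
\leq2^{\delta+1}\|B\|\,\|u\|_s\|(-\Delta)^{\delta/2}u\|_s .
\]
It remains to add $\|B(u,u)\|_\sigma\leq\|B\|\,\|u\|_s^2$.
\end{proof}

We apply the lemma to $\Gamma(\Id)$ with $\sigma=s$, and to the matrix product
$(u,v)\mapsto Du\,Dv$ with $\sigma=s-1$. This gives
\begin{equation}\label{EqTame}
\|Q(u)\|_q+\|(Du)^2\|_{q-1}\leq C\|u\|_s\|u\|_q\qquad(q\geq s).
\end{equation}

\begin{lemma}\label{LemComp}
Let $p\geq s$, $0\leq m\leq p$ and $L>0$. There is a constant $C$ such that, for
every $\varphi\in C^1([0,1],\cG^p)$ with $\sup_t\|u(t)\|_p\leq L$, the maps
$\varphi_{t,\tau}=\varphi(t)\circ\varphi(\tau)^{-1}$ satisfy
\[
\|f\circ\varphi_{t,\tau}\|_m\leq C\|f\|_m\qquad(f\in H^m,\ t,\tau\in[0,1]).
\]
\end{lemma}

\begin{proof}
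By \eqref{EqCont} at the point $(0,\Id)$, there are $\varepsilon>0$ and $K\geq1$
such that $f\mapsto f\circ\psi$ has norm at most $K$ on $H^m$ and on $H^p$
whenever $\|\psi-\Id\|_p\leq\varepsilon$. The curve $t\mapsto\varphi_{t,\tau}$
passes through $\Id$ at $t=\tau$. While it lies in this ball, its velocity
$u(t)\circ\varphi_{t,\tau}$ has $H^p$ norm at most $KL$, so it stays in the ball
for $|t-\tau|\leq\varepsilon/(KL)$. Any $\varphi_{t,\tau}$ is a product of
$N=\lceil KL/\varepsilon\rceil$ such maps, and we take $C=K^N$.
\end{proof}

\begin{lemma}[A priori estimate]\label{LemBound}
Given $\varphi_0\in\cG^{s'}$ and $L>0$, there are $C,c>0$ such that every
$\varphi\in H^2([0,1],\cG^{s'})$ with $\varphi(0)=\varphi_0$ and
$\|u(0)\|_{s'}^2+\cJ(\varphi)\leq L$ satisfies
\[
\|\varphi-\Id\|_{H^2([0,1],H^{s'})}\leq C,\qquad
\det D\varphi(t)\geq c\det D\varphi_0 .
\]
\end{lemma}

\begin{proof}
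The connection is metric, so
$\frac{\ud}{\ud t}\|u\|_s^2=2\langle\alpha,u\rangle_s
\leq\|\alpha\|_s^2+\|u\|_s^2$, and $\sup_t\|u\|_s\leq C$. By \eqref{EqAlpha} and
\eqref{EqTame}, it follows that for $s\leq q\leq s'$
\begin{equation}\label{EqLinear}
\|w\|_q+\|(Du)^2\|_{q-1}\leq C\big(\|\alpha\|_{s'}+\|u\|_q\big).
\end{equation}

Suppose that $\sup_t\|u\|_p\leq C$ for some $p\in[s,s')$, and let
$q=\min(p+1,s')$. At each point of $\Omega$, differentiating
$Du\circ\varphi=D\dot\varphi\,(D\varphi)^{-1}$ in time gives
\begin{equation}\label{EqGrad}
\partial_t(Du\circ\varphi)=\big(Dw-(Du)^2\big)\circ\varphi .
\end{equation}
The right-hand side lies in $L^2([0,1],H^{s'-1})$. We integrate and compose with
$\varphi(t)^{-1}$ to obtain, in $H^{s'-1}$,
\[
Du(t)=Du(0)\circ\varphi_{0,t}
+\int_0^t\big(Dw-(Du)^2\big)(\tau)\circ\varphi_{\tau,t}\ud\tau .
\]
Since $q-1\leq p$, the norm $\|u\|_{q-1}$ is bounded and Lemma~\ref{LemComp}
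applies with $m=q-1$. Together with \eqref{EqLinear}, this yields
\[
\|u(t)\|_q\leq C+C\|Du(t)\|_{q-1}
\leq C+C\int_0^t\big(\|\alpha\|_{s'}+\|u\|_q\big)\ud\tau .
\]
The function $\|u(t)\|_q$ is continuous, because $\varphi$ is a $C^1$ path in
$\cG^{s'}$. Thus $\sup_t\|u\|_q\leq C$ by Gronwall's lemma. Starting from $p=s$,
we reach $\sup_t\|u\|_{s'}\leq C$ in finitely many steps.

Now \eqref{EqLinear} bounds $w$ in $L^2([0,1],H^{s'})$, and Lemma~\ref{LemComp}
with $m=p=s'$ bounds $\ddot\varphi=w\circ\varphi_{t,0}\circ\varphi_0$ in the same
space. With the bound on the initial data, this is the first assertion. The
second follows from
$\partial_t\log\det D\varphi=(\operatorname{div}u)\circ\varphi\geq-C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmPrecise}]
The set $\cG^{s'}$ is open and connected in $\Id+V^{s'}$. It therefore contains a
piecewise affine path with the prescribed end points and end velocities.
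Smoothing its corners gives an element of $\Omega_{0,1}(\cG^{s'})$. The
functional is finite on this space by \eqref{EqCont}, \eqref{EqAlpha} and
\eqref{EqTame}.

Let $(\varphi^n)$ be a minimizing sequence. By Lemma~\ref{LemBound}, along a
subsequence, $\varphi^n-\Id\rightharpoonup\varphi-\Id$ in $H^2([0,1],V^{s'})$. By
the theorems of Rellich and Ascoli, the convergence is strong in
$C^1([0,1],H^s)$. Hence $\varphi$ satisfies the boundary conditions, and
$\det D\varphi(t)\geq c\det D\varphi_0>0$. So $\varphi$ is a continuous path in
$\cD^{s'}\cap(\Id+V^{s'})$ starting at $\varphi_0$, and it belongs to
$\Omega_{0,1}(\cG^{s'})$.

By continuity of composition and inversion, $u^n\to u$ in $C([0,1],H^s)$, and
therefore $Q(u^n)\to Q(u)$ in the same space. For a test field $\psi(t,x)$, a
change of variables gives
\[
\iint w^n\cdot\psi
=\iint\ddot\varphi^n\cdot(\psi\circ\varphi^n)\det D\varphi^n
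\longrightarrow
\iint\ddot\varphi\cdot(\psi\circ\varphi)\det D\varphi=\iint w\cdot\psi ,
\]
since $\ddot\varphi^n$ converges weakly in $L^2([0,1]\times\Omega)$ and the other
factors converge uniformly. Thus $\alpha^n=w^n+Q(u^n)$ converges to $\alpha$ as a
distribution. Being bounded in $L^2([0,1],H^{s'})$, it converges weakly in that
space, and $\cJ(\varphi)\leq\liminf\cJ(\varphi^n)$.
\end{proof}

\begin{remark}
\begin{enumerate}
\item The proof does not use a formula for $\Gamma$. It applies to any smooth
strong right-invariant metric on $\cD^s$ whose inner product at the identity is
translation invariant, and to any equivalent norm on $H^{s'}$ in \eqref{EqJ}.
\item It also gives the interpolation of time sequences considered in
\cite{Via18}, where $\|u(0)\|_{s'}^2+\cJ(\varphi)$ is minimized with
$\varphi(t_i)\in\cG^{s'}$ prescribed at times $0=t_1<\dots<t_k=1$. Indeed,
Lemma~\ref{LemBound} applies as stated, the constraints pass to the limit, and
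$u^n(0)\rightharpoonup u(0)$ in $H^{s'}$.
\end{enumerate}
\end{remark}

We finish with the variant mentioned in the introduction, which is not needed for
Theorem~\ref{ThmMain}. Let $\Omega$ be a bounded domain and let $P$ be the
orthogonal projection of $H^s(\R^d)$ on $V^s$. By the Gauss formula, the
acceleration for the metric induced on the submanifold $\cG^s\subset\cD^s$ is
\begin{equation}\label{EqInduced}
\alpha=w+PQ(u).
\end{equation}
The operator $P$ solves a Dirichlet problem and need not preserve $H^{s'}$
regularity, so $\cJ$ now takes its values in $[0,+\infty]$.

\begin{theorem}[Induced connection on a domain]\label{ThmInduced}
With the acceleration \eqref{EqInduced}, $\cJ$ attains its infimum on
$\Omega_{0,1}(\cG^{s'})$ in each of the following cases.
\begin{enumerate}
\item[(a)] $\Omega$ is any bounded domain and $s'-s$ is a positive integer. The
acceleration is measured in $H^{s'}(\R^d)$ or, if $s$ is an integer, in either of
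$H^{s'}(\R^d)$ and $H^{s'}(\Omega)$.
\item[(b)] $\partial\Omega$ is smooth, $s$ is an integer and $s'>s$ is real. The
norm of $H^{s'}(\Omega)$ is used both in $\cJ$ and in the definition of
$V^{s'}=H_0^{s'}(\Omega)$. In this case $\cJ$ is finite everywhere.
\end{enumerate}
\end{theorem}

\begin{proof}
The energy identity is unchanged because $u\in V^s$, and so is the passage to the
limit because $P$ is continuous on $H^s$. We have to check \eqref{EqLinear}.

(a) We may assume $\inf\cJ<\infty$. Only the orders $q=s+k$, with $k$ an integer,
occur in the induction. For $\psi\in C_c^\infty(\Omega)$ we have
$(1-\Delta)^k\psi\in V^s$, so
\[
\langle w+Q(u),\psi\rangle_q=\langle w+Q(u),(1-\Delta)^k\psi\rangle_s
=\langle\alpha,(1-\Delta)^k\psi\rangle_s\leq C\|\alpha\|_q\|\psi\|_q .
\]
For integer $s$ the last step is an integration by parts inside $\Omega$, and it
holds with the norm of $\alpha$ in $H^q(\Omega)$. Letting $\psi\to w$ in $V^q$
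gives $\|w\|_q\leq C\|\alpha\|_q+\|Q(u)\|_q$, and \eqref{EqLinear} follows from
\eqref{EqTame}.

(b) We run the proof in the spaces $H^q(\Omega)$, with $V^q=H_0^q(\Omega)$. Let
$E$ be Stein's extension operator, which is bounded from $H^q(\Omega)$ to
$H^q(\R^d)$ for all $q\geq0$, by \cite[Chapter~VI]{Ste70} and interpolation.
Given $\varphi\in\cG^p$, choose $\chi\in\Id+C_c^\infty(\Omega)$ close to
$\varphi$. Then $\psi\mapsto\chi+E(\psi-\chi)$ extends the elements of $\cG^p$
near $\varphi$, continuously, to elements of $\cD^p$. The continuity of
composition and inversion therefore holds on $\Omega$, and so does
Lemma~\ref{LemComp}.

Put $A=(1-\Delta)^s$. The field $Pf$ is the solution $z\in H_0^s(\Omega)$ of
$Az=Af$ in $\Omega$. Hence $P\colon H^q(\R^d)\to H^q(\Omega)$ is bounded for
$q=s$, for integers $q\geq2s$ by elliptic regularity \cite[Section~9]{Agm65}, and
for all $q\geq s$ by interpolation. For smooth $u$, the usual expression of the
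geodesic spray \cite{BEK15} reads
\[
AQ(u)=D(Au)\,u+(Du)^{T}Au+(\operatorname{div}u)Au-A(Du\,u).
\]
This is a differential expression. By mollification, $AQ(u)|_\Omega$ depends only
on $u|_\Omega$ for every $u\in H^s$, and so $PQ(u)=PQ(Eu)$. Applying
\eqref{EqTame} to $Eu$, we get
\[
\|PQ(u)\|_{H^q(\Omega)}+\|(Du)^2\|_{H^{q-1}(\Omega)}
\leq C\|u\|_{H^s(\Omega)}\|u\|_{H^q(\Omega)} .
\]
This gives \eqref{EqLinear} and the finiteness of $\cJ$.
\end{proof}

\section{Conclusion}

Translation invariance turns the boundedness of the Christoffel symbol on $H^s$
into a bound on minimizing sequences in $H^2([0,1],H^{s'})$, and the direct
method then applies to the paths themselves. The inequality $s'>s$ is needed only
for Rellich's theorem, so any positive gap between the two orders is enough. This
answers the question at the end of \cite{Via18}. The argument does not reach
$s'=s$, where this compactness is lost; compare \cite{TaV19}. For the induced
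connection on a domain, we claim nothing beyond the two cases of
Theorem~\ref{ThmInduced}.

\end{document}
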